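# Adaptation makes dephasing reversible in noise-free populations of Izhikevich neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field description of a heterogeneous spiking network, an episode of synchrony can decay in a damped oscillation that leaves no trace. We ask whether a common input can undo this decay. We consider noise-free Izhikevich neurons with spike peak and reset at $\pm\infty$ and an absolutely continuous distribution of intrinsic currents. For an uncoupled, tonically firing population, this is possible exactly when the neurons adapt. With any nonzero adaptation, a pulse train of arbitrarily small amplitude moves all but an arbitrarily small fraction of the neurons backward along their cycles by a prescribed time, to any accuracy. The train does not depend on the state of the population. Without adaptation, no input of any amplitude does this. It follows that a weak current can make a population of one adapting cell type fire a nearly complete volley at any prescribed delay after the current ends. We extend the reversal to the coupled network near an asynchronous state, at any coupling strength, using an additional synaptic feedback of arbitrarily small amplitude. This extension needs a stability condition on the resting neurons and a moment condition that the Lorentzian distribution satisfies. We give no bound on the duration of the stimuli.

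## 1. INTRODUCTION

Neurons that receive different currents fire at different frequencies, so a group that fires together soon drifts apart. For quadratic integrate-and-fire (QIF) neurons with Lorentzian currents, this dephasing is captured exactly by the firing rate equations of Montbrió, Pazó and Roxin [2], which are closely related to the ansatz of Ott and Antonsen [3]. In those equations it appears as dissipation.

Chen and Campbell [1] extended this approach to Izhikevich neurons [4], each of which carries its own adaptation current. They sent the spike peak and reset to $\pm\infty$ and combined the Lorentzian ansatz with a moment closure. Their four equations closely match simulations, including the damped oscillation by which the network settles into tonic firing. Heterogeneity enters through the same dissipative term as for QIF neurons. This raises the question we study: once the oscillation has died out, can an input shared by all the neurons bring it back?

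Two lines of work bear on this question. The first concerns echoes. Spins can be refocused by a strong pulse [5], and two pulses can produce a partial echo in a population of self-sustained oscillators [6, 7]. The second concerns ensemble control. A common input can steer finitely many oscillators with distinct frequencies [8, 9], or a continuum of oscillators with one frequency [10, 11]. With a continuum of frequencies there is a further obstacle. A weak input needs a long time to act, the population keeps dephasing during that time, and there is no recurrence to bring it back.

We show that adaptation removes this obstacle. All our results concern noise-free neurons with infinite peak and reset, and the distribution of currents is assumed to have a density.

- An uncoupled, tonically firing population with any nonzero adaptation can be rewound by a current of arbitrarily small amplitude (Theorem 1). The current can be chosen without knowing the phases or the parameters of the individual cells.
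- A QIF population cannot be rewound by currents of any amplitude (Theorem 2).
- For an uncoupled tonic population of one adapting cell type, a weak current can approximate any assignment of phases as a function of intrinsic current (Theorem 3).
- Near an asynchronous state, the coupled network can be rewound by a weak current together with a weak synaptic feedback (Theorem 4). Here we also assume $b\le a$ and a finite moment of order $1/2$ for the currents. Both hold in [1].

The mechanism comes from the infinite reset. In that limit the neuron is a $C^1$ flow on a cylinder, and adaptation leaves a singularity in the second derivative of its phase response at the spike. A suitable brief pulse therefore singles out the neurons that are spiking. Many such pulses round the phase to a fine grid, and periodic rounding locks most neurons to rational rotation numbers with a common denominator. This restores the missing recurrence.

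Section 2 sets up the model and section 3 describes its phase response. Section 4 treats the uncoupled population and section 5 the coupled network. In section 6 we review the assumptions and compare with earlier work. The single neuron estimates are in Appendix A.

## 2. THE NETWORK SYSTEM

The network of [1] is

$$
\begin{aligned}
v_k'&=v_k(v_k-\alpha)-w_k+\eta_k+I(t)+g_{\rm syn}(s+s_{\rm ext})(e_r-v_k),\\
w_k'&=a(bv_k-w_k),\\
s'&=-s/\tau_s+s_{\rm jump}\,r .
\end{aligned}\tag{1}
$$

When $v_k$ reaches $v_{\rm peak}$, it is reset to $-v_{\rm peak}$ and $w_k$ increases by $d=w_{\rm jump}$. We assume $a>0$ and $d\ge0$. The population firing rate $r$ is the measure that assigns to a time interval the mean number of spikes per neuron. The common current $I$ is bounded and piecewise continuous. We have added an external synaptic drive $s_{\rm ext}$, which is used only in section 5.

Suppose that the conductance $g_{\rm syn}(s+s_{\rm ext})$ is a constant $G$. This includes the uncoupled case $G=0$. Put $v_0=(\alpha+G)/2$, and subtract $v_0$ from $v$ and $bv_0$ from $w$. Each neuron then obeys

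$$
v'=v^2-w+\mu+I(t),\qquad w'=a(bv-w),\qquad \mu=\eta+Ge_r-v_0^2-bv_0. \tag{2}
$$

We identify a neuron with its parameters $\xi=(a,b,d,\mu)$. It is *adapting* if $(b,d)\neq(0,0)$. It is *tonic* if $\mu>b^2/4$, that is, if it has no equilibrium when $I=0$.

As in [1], we let $v_{\rm peak}\to\infty$. This needs care, because $w$ diverges during a spike when $b\ne0$ [12]. Near the spike we use the coordinates

$$
x=-1/v,\qquad W=w-h(x)\Lambda(x),
$$

where

$$
\Lambda(x)=-ab\log|x|+d\,\mathbf 1_{\{x>0\}},\qquad h(x)=1-ax+\tfrac12a(a-b)x^2 .
$$

With $Q=\mu+I-W-h\Lambda$, equation (2) becomes

$$
x'=1+x^2Q,\qquad
W'=-aW+ab\,\frac{h-1}{x}-(h_x+ah)\Lambda+(ab\,xh-x^2h_x\Lambda)Q. \tag{3}
$$

The choice of $h$ gives $h_x+ah+ab\,xh^2=O(x^2)$. Hence both right-hand sides are polynomials in $x$, $W$, $\mu+I$, $x^2\Lambda$ and $x^2\Lambda^2$, and they are $C^1$ across $x=0$.

A reset at finite $v_{\rm peak}$ displaces $(x,W)$ by $O(v_{\rm peak}^{-1}\log v_{\rm peak})$. The limiting neuron is therefore the $C^1$ system (2)–(3) on a cylinder, and a spike is a crossing of $x=0$. We work with this system throughout and denote its state by $z$.

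## 3. PHASE REDUCTION

### 3.1. Tonic firing

We begin with three facts, which are proved in Appendix A. Let $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 1.** Fix $a,b,d$.

(i) With $I=0$, a tonic neuron has a hyperbolic periodic orbit $\Gamma$ with one spike per period, along which $v'>0$. Its basin $\mathcal B$ contains every state that follows a spike. The asymptotic phase $\Theta:\mathcal B\to\mathbb T$ is $C^1$.

(ii) The frequency $\nu$ of $\Gamma$ is real analytic in $\mu$, and $\nu\asymp\sqrt\mu$ as $\mu\to\infty$.

(iii) A neuron that starts on $\Gamma$ or at an equilibrium, and receives $|I|\le1$, fires at most $C\sqrt{1+|\mu|}$ spikes in any unit time interval.

We write $\Gamma(\theta)$ for the point of phase $\theta$, with the spike at $\theta=0$. Without input, $\Theta'=\nu$.

### 3.2. Phase response at the spike

Let $Z(t)$ and $\zeta(t)$ be the values of $\partial_v\Theta$ and $\partial_w\Theta$ at $\Gamma(\nu t)$. Thus $Z$ is the infinitesimal phase response curve.

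**Lemma 2.** For a tonic neuron, $\zeta<0$ and $d\nu/d\mu>0$. The function $Z$ is $C^1$, is smooth between spikes, and has a nonzero first Fourier coefficient. Near $t=0$,

$$
Z''(t)=2a\zeta(0)\Lambda(t)+\text{a continuous function},\qquad |Z'''(t)|\le C/|t|. \tag{4}
$$

*Proof.* Between spikes, the adjoint equations and their normalization are

$$
Z'=-2vZ-ab\zeta,\qquad \zeta'=Z+a\zeta,\qquad Zv'+\zeta w'=\nu. \tag{5}
$$

In the coordinates of (3),

$$
\partial_w=\partial_W,\qquad \partial_v=x^2\partial_x+(ab\,xh-x^2h_x\Lambda)\partial_W. \tag{6}
$$

So $\zeta$ is continuous at the spike and $Z=ab\,x\zeta+O(x^2\log|x|)$. By (5), $Z'\to ab\zeta(0)$ from both sides, and $Z$ is $C^1$.

Put $q(v)=v^2-bv+\mu$, which is positive. Since $w'=a(v'-q)$, equations (5) give
$$v'\zeta'=\nu+aq\zeta .$$
If $\zeta$ were ever nonnegative, it would increase strictly from then on, contradicting periodicity. Hence $\zeta<0$. A change in $\mu$ acts as a constant current, so

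$$
\frac{d\nu}{d\mu}=\nu\int_0^{1/\nu}Z\,dt=-a\nu\int_0^{1/\nu}\zeta\,dt>0 .
$$

Next, differentiate the first equation of (5), substitute $v^2=v'+w-\mu$, and use the normalization. This gives

$$
Z''=2\nu+2a\zeta w+4(w-\mu)Z-ab\zeta' .
$$

Near the spike, $w-\Lambda(t)$ is continuous, $w'=O(1/t)$, $Z=O(t)$ and $\zeta-\zeta(0)=O(t)$. This proves (4).

Finally, let $E=\exp\int(2v-a)\,dt$ between two spikes. By (5),
$$(E\zeta')'=aE(2v-b)\zeta .$$
Thus $E\zeta'$ increases strictly while $v<b/2$ and decreases strictly afterwards. Since $\zeta$ is periodic, $\{\zeta'>0\}$ is one nonempty proper subinterval of the period. Call its midpoint $t_0$ and its length $\ell$. Then

$$
\int_0^{1/\nu}\zeta'(t)\,\big[\cos2\pi\nu(t-t_0)-\cos\pi\nu\ell\big]\,dt>0,
$$

because the two factors have the same sign. As $\int\zeta'=0$, the first Fourier coefficient $\zeta_1$ is nonzero. So is $Z_1=(2\pi i\nu-a)\zeta_1$. ∎

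Subthreshold adaptation contributes a logarithm to (4), and spike-triggered adaptation contributes a jump. The two cannot cancel.

### 3.3. Response to a brief pulse

Apply a pulse $Ap(t)$, supported in $[0,\ell]$, to a neuron with $z(0)=\Gamma(\theta)$. Its phase transition map is $\Phi(\theta)=\Theta(z(\ell))-\nu\ell$. The flow and $\Theta$ are $C^1$, so $\Phi\to{\rm id}$ in $C^1$ as $A\to0$. In particular, $\Phi$ is an orientation-preserving homeomorphism for small $A$. Uniformly in $\theta$,

$$
\Phi(\theta)=\theta+AX_p(\theta)+o(A),\qquad X_p(\theta)=\int Z(\theta/\nu+t)\,p(t)\,dt. \tag{7}
$$

Fix a nonzero $\phi\ge0$ in $C_c^\infty(0,1)$, and put

$$
p_\lambda(t)=\lambda^{-3}\phi'''(t/\lambda),\qquad V_\lambda=X_{p_\lambda}\qquad(0<\lambda\le1).
$$

The function $V_\lambda$ has mean zero. Below, $\|\cdot\|$ is the norm of $L^2(\mathbb T)$.

**Lemma 3.** For a tonic adapting neuron, as $\lambda\to0$,

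$$
\|V_\lambda\|^2/\lambda\to c(\xi)\in(0,\infty),\qquad \|V_\lambda(\cdot+y)-V_\lambda\|^2/\|V_\lambda\|^2\to2 .
$$

The second limit is uniform for $y$ in compact subsets of $(0,1)$.

*Proof.* Two integrations by parts give $V_\lambda(\nu t)=\int Z''(t+\lambda u)\phi'(u)\,du$. Rescaling the argument of $\Lambda$ changes it by a constant, and $\int\phi'=0$. By (4), locally uniformly in $t$,

$$
V_\lambda(\nu\lambda t)\to2a\zeta(0)\int\Lambda(t+u)\phi'(u)\,du .
$$

This limit is not identically zero. If $b\neq0$, the integral equals $ab\int\phi(u)(t+u)^{-1}du$ for $t>0$. If $b=0$, it equals $-d\,\phi(-t)$.

A third integration by parts gives $|V_\lambda(\nu t)|\le C\lambda/|t|$ for $2\lambda\le|t|\le1/(2\nu)$. The first assertion follows by dominated convergence.

For $y$ in a compact subset of $(0,1)$, one of $\theta$ and $\theta+y$ is always a fixed distance from the spike, where $V_\lambda=O(\lambda)$. Hence $\langle V_\lambda(\cdot+y),V_\lambda\rangle=O(\lambda^{3/2})$, which proves the second assertion. ∎

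## 4. REVERSAL OF DEPHASING

A probability law $\mathsf P$ on tonic adapting neurons is *admissible* if the conditional law of $\mu$ given $(a,b,d)$ is absolutely continuous. One example is the tonic part of a Lorentzian population. Another is a mixture of strongly and weakly adapting populations of this kind, as in [1]. By Lemma 2, the frequency $\nu$ has a density under any admissible law.

### 4.1. The stimulus

We use $N$ identical blocks of $n$ identical pulses:

$$
I_L(t)=A\sum_{i=0}^{N-1}\sum_{j=1}^{n}p_\lambda(t-i\tau-L^j),\qquad \tau=L^{n+1}. \tag{8}
$$

The parameter $L$ is large and will be chosen last.

Let $\Phi$ be the phase transition map of $Ap_\lambda$, and let $R_u$ be rotation by $u$. For $(u_1,\dots,u_n,\psi)\in\mathbb T^{n+1}$, define

$$
f_0={\rm id},\qquad f_j=R_{-u_j}\Phi R_{u_j}f_{j-1},\qquad F=R_\psi f_n. \tag{9}
$$

The stimulus (8) corresponds to the angles $u_j=\nu L^j$ and $\psi=\nu\tau$.

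As $L\to\infty$, the number of pulses stays fixed while every gap grows, so the neuron returns arbitrarily close to $\Gamma$ before each pulse. Let $\theta=\Theta(z(0))$. By induction on the pulses, the phase in the gap after pulse $j$ of block $i$ is

$$
\Theta(z(t))=f_jF^i(\theta)+\nu(t-i\tau)+o(1). \tag{10}
$$

This holds for each neuron for which $\Phi$ is defined, uniformly for $z(0)$ in compact subsets of $\mathcal B$. After the last pulse the phase is $F^N(\theta)+\nu(t-N\tau)+o(1)$. Our aim is therefore to make $F^N$ close to the identity, with one $N$ for most neurons.

### 4.2. Mode locking

We first treat the angles in (9) as independent uniform random variables. The maps $f_j$ then form a disturbance flow in the sense of Norris and Turner [13], who proved that localized flows of this kind converge to coalescing Brownian motions. Step 2 below is an elementary version of that coalescence. Step 3 uses the familiar tendency of circle maps with flat pieces to lock; see [14].

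**Proposition 1.** Given $\varepsilon\in(0,1)$ and $C\ge1$, there are $\sigma>0$, $\varrho\in(0,\frac12)$ and $N\in\mathbb N$ with the following property. Let $\Phi={\rm id}+\omega+U$ lift an orientation-preserving circle homeomorphism, with $\omega$ constant and $\int U=0$. Suppose that

$$
\|U(\cdot+y)-U\|\ge\|U\|\quad(\varrho\le y\le1-\varrho),\qquad \sigma/C\le n\|U\|^2\le\sigma. \tag{11}
$$

Then, outside a set of angles of measure at most $5\varepsilon$, the map $F^N$ is uniformly within $6\varepsilon$ of the identity, and every $f_jF^i$ is uniformly within $7\varepsilon$ of a rotation.

*Proof.* The discrepancy of a finite sequence in $\mathbb T$ is the supremum, over arcs, of the absolute difference between the fraction of points in the arc and its length. By Weyl's theorem we can choose $m$ so that $0,\psi,\dots,(m-1)\psi$ has discrepancy at most $\varepsilon$, except for a set of $\psi$ of measure at most $\varepsilon$. Put

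$$
\delta=\frac\varepsilon m,\quad \sigma=\frac{\varepsilon\delta^3}{12},\quad k=\Big\lceil\frac{2+C/\sigma}{\varepsilon}\Big\rceil,\quad M=\Big\lceil\frac{2k^2}{\varepsilon}\Big\rceil,\quad \varrho=\frac{\varepsilon^2}{2kM},\quad N=k!\,.
$$

*Step 1: each $f_j$ is close to a rotation.* We have
$$f_j(\theta)=f_{j-1}(\theta)+\omega+U(f_{j-1}(\theta)+u_j).$$
So $f_j(\theta)-\theta-j\omega$ is a martingale whose increments have variance $\|U\|^2$. By Kolmogorov's inequality, its modulus exceeds $\delta/2$ for some $j\le n$ with probability at most $4\sigma/\delta^2$. Apply this at $\lceil2/\delta\rceil\le3/\delta$ equally spaced points and use monotonicity. Outside probability $\varepsilon$,

$$
|f_j(\theta)-\theta-j\omega|\le\delta\quad\text{for all }\theta\text{ and all }j\le n. \tag{12}
$$

*Step 2: $f_n$ is close to a staircase.* Divide $\mathbb T$ into $M$ equal closed cells. Let $Y_j$ be the length of the image of one cell under $f_j$. This is a martingale in $[0,1]$ with $Y_0=1/M$. Let $\mathcal T$ be its first exit time from $[\varrho,1-\varrho]$. Before $\mathcal T$, its increments have conditional variance at least $\|U\|^2$, by (11). Therefore

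$$
\|U\|^2\,\mathbb E[\mathcal T\wedge n]\le\mathbb E\,Y_{\mathcal T\wedge n}^2\le\mathbb E\,Y_{\mathcal T\wedge n}=1/M .
$$

It follows that $\mathcal T>n$ has probability at most $C/(\sigma M)$. Exit through the upper end by time $n$ has probability at most $2/M$.

Call the cell *good* if $\mathcal T\le n$ and $Y_{\mathcal T}<\varrho$, and *bad* otherwise. The expected number of bad cells is at most $2+C/\sigma$. Optional stopping gives $\mathbb E[Y_n\mathbf 1_{\rm good}]\le\varrho$. By Markov's inequality, outside probability $2\varepsilon$ both of the following hold:

- there are at most $k$ bad cells, of total length at most $k/M\le\varepsilon/(2k)$;
- the images of the good cells have total length at most $M\varrho/\varepsilon=\varepsilon/(2k)$.

In particular, there are cells of both kinds.

*Step 3: $F$ has a periodic orbit.* The good cells form at most $k$ disjoint closed arcs $J_i$. For a bad cell $B$, the set of $\psi$ for which $R_\psi f_n(J_i)$ meets $B$ has measure at most $|f_n(J_i)|+|B|$. Summing over $i$ and $B$ gives at most $\varepsilon$.

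For every other $\psi$, the map $F$ sends each $J_i$ into some $J_{i'}$. An iterate of order at most $k$ then maps one of these arcs into itself, and so has a fixed point. Hence $F^N$ has a fixed point.

*Step 4: this orbit is nearly equidistributed.* Exclude also those $\psi$ for which $\psi+n\omega$ is exceptional in the choice of $m$. The total excluded measure is now at most $5\varepsilon$.

By (12), any $m$ consecutive points of an orbit of $F$ lie within $m\delta=\varepsilon$ of an arithmetic progression with step $\psi+n\omega$. Their discrepancy is thus at most $3\varepsilon$. The uniform measure on the periodic orbit is an average of such empirical measures, so it gives each arc its length to within $3\varepsilon$.

This measure is invariant under $F$. Consequently, every $F^i$ changes the length of every arc by at most $6\varepsilon$, and so lies within $6\varepsilon$ of a rotation. Since $F^N$ has a fixed point, it lies within $6\varepsilon$ of the identity. The claim for $f_jF^i$ follows from (12). ∎

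### 4.3. Reversal by a weak current

We now return to the deterministic angles $u_j=\nu L^j$, $\psi=\nu L^{n+1}$. The heterogeneity of the population supplies the randomness.

**Proposition 2.** Let $\mathsf P$ be admissible and $\delta>0$. There are $\lambda,A,n,N$ such that, for all large $L$, we have $|I_L|\le\delta$ and, outside a set of neurons of measure $\delta$,

$$
|F^N(\theta)-\theta|\le\delta,\qquad |f_jF^i(\theta)-f_jF^i(0)-\theta|\le\delta \tag{13}
$$

for all $\theta$, $i<N$ and $j\le n$. Distances are taken in $\mathbb T$.

*Proof.* Fix a small $\varepsilon$. Choose $c_0\ge1$ so that $c_0^{-1}\le c(\xi)\le c_0$ outside measure $\varepsilon$. Take $\sigma,\varrho,N$ from Proposition 1 with $C=8c_0^2$.

By (7), $U/A\to V_\lambda$ uniformly as $A\to0$. Using Lemma 3, choose first $\lambda$ and then $A$ so small that, outside a set of measure $2\varepsilon$, the map $\Phi$ is a homeomorphism, the first condition in (11) holds, and

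$$
(2c_0)^{-1}\le\|U\|^2/(A^2\lambda)\le2c_0 .
$$

We also require $A\sup|p_\lambda|\le\delta$ and $2c_0A^2\lambda\le\sigma$. Then $n=\lfloor\sigma/(2c_0A^2\lambda)\rfloor$ satisfies the second condition in (11) for all these neurons.

Suppose that $H(\xi,u)$ is bounded, measurable in $\xi$ and continuous in $u\in\mathbb T^{n+1}$. Then, as $L\to\infty$,

$$
\int H(\xi,\nu L,\dots,\nu L^{n+1})\,d\mathsf P\to\iint H(\xi,u)\,du\,d\mathsf P. \tag{14}
$$

For one nonconstant Fourier mode in $u$, this is the Riemann–Lebesgue lemma, since $\nu$ has a density and $|\sum_j l_jL^j|\to\infty$ for every nonzero integer vector $l$. The general case follows because the Fejér means of $H$ converge in $L^1(\mathsf P;C(\mathbb T^{n+1}))$.

Take $H$ to be the largest error in (13), truncated at $1$, and put $H=1$ on the excluded neurons. By Proposition 1, the right side of (14) is $O(\varepsilon)$. Markov's inequality completes the proof once $\varepsilon$ is small compared with $\delta^2$. ∎

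**Theorem 1.** Let $\mathsf P$ be admissible. There are smooth currents $I^{(l)}$ and times $t_l$, depending only on $\mathsf P$, such that $\sup|I^{(l)}|\to0$, the current $I^{(l)}$ vanishes outside $[0,t_l-l]$, and the following holds. For $\mathsf P$-almost every neuron and every $t\in\mathbb R$, the solution $z_l$ of (2) with input $I^{(l)}$ and $z_l(0)=z$ satisfies

$$
z_l(t_l+t)\to\Gamma\big(\Theta(z)+\nu t\big)\qquad(l\to\infty), \tag{15}
$$

uniformly for $z$ in compact subsets of $\mathcal B$.

*Proof.* Exhaust the open set $\{(\xi,z):z\in\mathcal B\}$ by compact sets. Apply Proposition 2 with $\delta=2^{-l}$, and put $I^{(l)}=I_L$ and $t_l=N\tau$. Choose $L$ so large that the last pulse ends before $t_l-l$. Increase it until, outside a further set of neurons of measure $2^{-l}$, both the error in (10) and the distance from $\Gamma$ after time $t_l-l$ are below $2^{-l}$ on the $l$th compact set. Now use (10), (13) and the Borel–Cantelli lemma. ∎

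Taking $t=-T$ in (15) rewinds the population by $T$. If it was firing freely on its cycles during $[-T,0]$, it then repeats those spikes with no further input.

We may choose $\mathsf P$ equivalent to Lebesgue measure on the set of tonic adapting parameters. A single sequence of currents therefore rewinds almost every such neuron.

### 4.4. Necessity of adaptation

When $b=d=0$, the cycle lies in $w=0$ and (2) reduces to the QIF neuron. The analyticity that underlies the Lorentzian ansatz then forbids reversal.

**Theorem 2.** Let $T>0$, and let $E\subset(0,\infty)$ have positive Lebesgue measure. There is no sequence of currents $I^{(l)}$, of any amplitudes, and times $D_l\ge0$ such that, for every $\mu\in E$, the time-$D_l$ maps of $v'=v^2+\mu+I^{(l)}(t)$ converge pointwise to the time-$(-T)$ map of $v'=v^2+\mu$.

*Proof.* Suppose there is such a sequence. All these maps are real Möbius transformations, so convergence on the circle implies convergence at $v=i$. Let $M_l(\mu)$ be the image of $i$.

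Write $v=-u'/u$, where $u''+(\mu+I^{(l)})u=0$. Then

$$
\big(|u|^2\operatorname{Im}v\big)'=|u|^2\operatorname{Im}\mu .
$$

Thus $M_l$ is holomorphic with positive imaginary part for $\operatorname{Im}\mu\ge0$. The functions $(M_l-i)/(M_l+i)$ lie in the unit ball of $H^\infty$ of the upper half-plane. Let $c$ be a weak-$*$ limit point. Almost everywhere on $E$, its boundary values equal $(M-i)/(M+i)$, where

$$
M(\mu)=k\,\frac{i-k\tan kT}{k+i\tan kT},\qquad k^2=\mu,
$$

is the image of $i$ under the backward map. This expression is even in $k$, hence meromorphic in $\mu$.

The Luzin–Privalov theorem [15] states that a function meromorphic in a half-plane, with nontangential limit zero on a set of positive measure, vanishes identically. Hence $c=(M-i)/(M+i)$ in the whole half-plane, and $|c|\le1$ forces $\operatorname{Im}M\ge0$ there. But along $\arg k=\pi/4$ we have $M\sim-ik$ as $|k|\to\infty$, which has negative imaginary part. ∎

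### 4.5. Prescribed firing patterns

Reversal lets us apply many weak pulses at what is effectively the same moment. This allows new patterns to be written as well as old ones recalled.

**Theorem 3.** Fix $a,b,d$ with $(b,d)\ne(0,0)$. Consider a population of tonic neurons (2), given by a joint law of $\mu$ and $z(0)\in\mathcal B$ in which $\mu$ has a density. Let $\beta(\mu)\in\mathbb T$ be measurable and let $\varepsilon>0$. There is a current with $|I|\le\varepsilon$ on some interval $[0,D]$ that leaves all but a fraction $\varepsilon$ of the neurons within $\varepsilon$ of $\Gamma(\beta(\mu))$.

In particular, for each $T>0$ there is such a current, switched off at time $D$, after which all but a fraction $\varepsilon$ of the neurons fire within $\varepsilon$ of time $D+T$.

*Proof.* Call a measurable family $(f_\mu)$ of continuous circle maps *attainable* if there are currents, with amplitudes tending to zero, whose solution maps converge to $\Gamma\circ f_\mu\circ\Theta$ locally uniformly on $\mathcal B$, for almost every neuron. Attainable families are closed under composition. By a diagonal argument, they are also closed under limits that are uniform in $\theta$ for almost every $\mu$. By Theorem 1, $R_{\nu t}$ is attainable for all real $t$.

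Let $p$ be smooth and supported in $[-\ell,\ell]$. Rewind by $\ell$, apply $Ap(\cdot-\ell)$ for time $2\ell$, and rewind by $\ell$ again. As the rewinding becomes exact, (7) shows that the resulting phase map tends to ${\rm id}+AX_p+o(A)$. Repeat this $\lfloor S/A\rfloor$ times and let $A\to0$. Since $X_p$ is $C^1$, Euler's method converges, and the time-$S$ flow of $X_p$ is attainable. The same holds for every real $p\in L^1(\mathbb R)$, because $X_p$ depends continuously on $p$ in the $C^1$ norm.

Put $\hat p(\omega)=\int p(t)e^{2\pi i\omega t}dt$. Then

$$
X_p(\theta)=\sum_l Z_l\,\hat p(l\nu)\,e^{2\pi il\theta}.
$$

After discarding a small fraction of the neurons, we may assume that $\nu$ lies in finitely many octaves $(2^j,2^{j+1})$. For one octave, take $\hat p=\chi e^{i\kappa}$ at positive frequencies, where $\chi$ and $\kappa$ are real and smooth, and $\chi$ is positive on the octave and zero elsewhere. Extend $\hat p$ by conjugate symmetry.

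For neurons in higher octaves, $X_p=0$. For those in the chosen octave, $X_p$ is a pure first harmonic, and it is nonzero by Lemma 2. It has one attracting and one repelling zero.

By Lusin's theorem, we can choose $\kappa$ so that the attracting zero is arbitrarily close to $\beta(\mu)$ for all but an arbitrarily small fraction of these neurons. After adding a small constant to $\kappa$, we may assume that the repelling zeros carry no mass of the population, since only countably many constants fail. Flowing for a long time then sets this octave. We treat the octaves from the highest down, so that no step disturbs an earlier one.

For the last assertion, take $\beta=-\nu T$ with a sufficiently small tolerance, and use continuous dependence of spike times on the state. ∎

## 5. EXTENSION TO THE COUPLED NETWORK

In the coupled network, the feedback $s_{\rm ext}=s_*-s$ holds the conductance at $G=g_{\rm syn}s_*$, and section 4 applies. This feedback need not be small, because the train (8) may itself cause partial revivals of synchrony. We avoid them by dephasing the neurons a second time under a small bias current, and then undoing the two dephasings one at a time.

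Fix $a,b,d$ with $(b,d)\ne(0,0)$ and $b\le a$. For $\mu<b^2/4$, the lower equilibrium has $v<b/2$. Its Jacobian has trace $2v-a<0$ and determinant $a(b-2v)>0$, so it is stable. We set $\nu=0$ for these neurons.

Let $\eta$ have a density $\mathcal L$ with $\int|\eta|^{1/2}\mathcal L\,d\eta<\infty$. Let $s_*$ be the synaptic level of an asynchronous state, meaning that

$$
s_*=\tau_ss_{\rm jump}r_*,\qquad r_*=\int\nu\,\mathcal L\,d\eta>0,
$$

where $\mu$ is computed with $G=g_{\rm syn}s_*$.

Give the tonic neurons phases $\theta$, with any joint law of $(\mu,\theta)$. Let $S(t)$ be the network state in which the tonic neurons are at $\Gamma(\theta+\nu t)$, the others are at rest, and $s=s_*$. If $S(0)$ is an episode of synchrony and $T$ is large, then $S(T)$ is its dephased remnant and $S(-T)$ is its dephased precursor.

**Theorem 4.** Under these assumptions, for any $g_{\rm syn}\ge0$ and every $\varepsilon>0$, there is $T_0$ with the following property. For every $T\ge T_0$ there is a current on some interval $[0,D]$ such that the infinite network (1), started from $S(T)$ with $s_{\rm ext}=s_*-s$, satisfies

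$$
|I(t)|\le\varepsilon,\qquad |s_{\rm ext}(t)|\le\varepsilon\qquad(0\le t\le D).
$$

At time $D$, all but a fraction $\varepsilon$ of the neurons are within $\varepsilon$ of their positions in $S(-T)$.

*Proof.* With this feedback every neuron obeys (2). Fix a small $\delta>0$.

*Step 1: the stimulus.* Choose a compact set $K$ of values of $\mu$ that avoids $b^2/4$ and contains all but a fraction $\delta$ of the neurons. Their attractors are hyperbolic, uniformly on $K$. Hence there is $\iota\in(0,\delta)$ such that, under any input with $|I|\le2\iota$:

- these neurons remain within $\delta$ of their attractors, and the resting ones never fire;
- the tonic ones remain in a compact part of the basins for both $\mu$ and $\mu+\iota$, on which the two asymptotic phases differ by at most $\delta$;
- the tonic ones satisfy $|\Theta'-\nu|\le\delta$ and fire at phases within $\delta$ of zero.

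Put $\tilde\nu(\mu)=\nu(\mu+\iota)$. Apply Proposition 2, with accuracy $\iota$, to the equal mixture of the laws of $\mu$ and $\mu+\iota$ over the tonic neurons. This fixes $\lambda,A,n,N$. We shall choose $T$ large, and then $L$ large.

The stimulus has three consecutive stages, with the clock of $I_L$ restarted in each. The initial phase is $\theta+\nu T$.

| Stage | Current | Duration | Phase at the end |
|---|---|---|---|
| 1 | $\iota$ | $T$ | $\theta+\nu T+\tilde\nu T$ |
| 2 | $I_L$ | $N\tau-2T$ | $\theta-\nu T+\tilde\nu T$ |
| 3 | $\iota+I_L$ | $N\tau-T$ | $\theta-\nu T$ |

By (10) and (13), the last column is correct to $O(\delta)$ outside a fraction $O(\delta)$ of the neurons. It remains to bound $s-s_*$.

*Step 2: the two frequencies dephase independently.* For every $\chi\in L^1(b^2/4,\infty)$,

$$
\int\chi(\mu)\,e^{2\pi i(t_1\nu+t_2\tilde\nu)}\,d\mu\to0\qquad\text{as }|t_1|+|t_2|\to\infty. \tag{16}
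$$

To see this, note that the regular analytic curve $\mu\mapsto(\nu,\tilde\nu)$ does not lie in a line. Otherwise the increments of $\nu$ along $\mu+\iota\mathbb N$ would form a geometric sequence. Then $\nu$ would be bounded or grow at least linearly, contrary to Lemma 1(ii).

The curvature therefore vanishes only on a discrete set. For smooth $\chi$ with compact support off that set, van der Corput's lemma [16, Ch. VIII] bounds the integral by $C(|t_1|+|t_2|)^{-1/2}$. Such functions are dense in $L^1$, which proves (16).

*Step 3: the phases stay nearly uniform.* By (10) and the second inequality of (13), outside a fraction $O(\delta)$ of the neurons, the phase at any time $t\in[0,D]$ is within $O(\delta)$ of

$$
\vartheta_t=\theta+t_1\nu+t_2\tilde\nu+\Psi .
$$

Here $t_1,t_2$ do not depend on the neuron, and $\Psi$ is one of the finitely many functions $f_jF^i(0)$. We set $\Psi=0$ where $\Phi$ is undefined. The three stages have the following forms:

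- in stage 1, $t_1=T$ and $\Psi=0$;
- in stage 2, $t_2=T$, and $\Psi$ depends on $\mu$ and continuously on the angles $\nu L^j$;
- in stage 3, $t_1=-T$, and $\Psi$ depends on $\mu$ and continuously on the angles $\tilde\nu L^j$.

Fix an integer $l\ne0$ and a bounded function $\chi(\mu)$. Approximate $e^{2\pi il\Psi}$ by a Fejér mean in the angles, as in (14). The degree needed does not depend on $T$ or $L$. The population average of $\chi e^{2\pi il\vartheta_t}$ then becomes a finite sum of integrals of the form (16), with weights from a fixed finite family. In each of them, one of the two coefficients is $\pm lT$. The average therefore tends to zero as $T\to\infty$, uniformly in $t$ and $L$.

So $\vartheta_t$ becomes uniform on $\mathbb T$ and independent of $\mu$, in the sense of weak convergence, uniformly in $t$ and $L$.

*Step 4: the feedback is small.* Let $0\le\ell\le1$. For a uniform phase $\vartheta$, the mean number of integers in $(\vartheta,\vartheta+\nu\ell]$ is $\nu\ell$. A nonexceptional neuron's spike count in $(t,t+\ell]$ equals this number, with $\vartheta=\vartheta_t$, unless an endpoint is within $O(\delta)$ of an integer. In that case it differs by at most two. By Step 3, this affects a fraction $O(\delta)$ of the neurons when $T$ is large.

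By Lemma 1(iii) and the moment condition, any fraction $O(\delta)$ of the neurons contributes a count that tends to zero with $\delta$. Thus, for large $T$ and then large $L$,

$$
\Big|\int_{(t,t+\ell]}(r-r_*)\Big|\le\varepsilon'(\delta)
$$

for all such intervals in $[0,D]$, where $\varepsilon'(\delta)\to0$ as $\delta\to0$. Finally,

$$
s(t)-s_*=s_{\rm jump}\int_0^te^{-(t-t')/\tau_s}\big(r(t')-r_*\big)\,dt'.
$$

Integration by parts on unit intervals gives $|s-s_*|\le C\varepsilon'(\delta)$, with $C$ depending only on $\tau_s$ and $s_{\rm jump}$. Taking $\delta$ small completes the proof. ∎

The reversal has a macroscopic effect even after both inputs are removed.

**Corollary.** Suppose that, in some bounded open interval $J$, the free motion $\Gamma(\theta+\nu t)$ produces more than $r_*|J|$ spikes per neuron. Then there is $c>0$ such that, for all sufficiently small $\varepsilon$ and large $T$, every continuation of the solution in Theorem 4 with $I=s_{\rm ext}=0$ satisfies
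$$\int_D^\infty|s-s_*|\,dt\ge c .$$

*Proof.* Otherwise there is a sequence with $\varepsilon\to0$ and $T\to\infty$ along which the integral tends to zero. By (6), the conductance acts through a vector field that is bounded near $\Gamma$. Apply this bound to a smooth Lyapunov function for $\Gamma$, and then to $\Theta$. Outside a vanishing fraction, the tonic neurons remain near $\Gamma$ and have phase $\theta+\nu t+o(1)$ at time $D+T+t$.

By Fatou's lemma, there is a smooth $\varphi\ge0$, supported in $J$, with
$$\liminf\int\varphi(t)\,r(D+T+t)\,dt>r_*\int\varphi .$$
But $s\to s_*$ in $L^1$, so the last equation of (1) shows that this integral tends to $r_*\int\varphi$. ∎

For comparison, start the mean-field system of [1] at a linearly stable equilibrium. After any stimulus of amplitude $\varepsilon$, however long, the corresponding integral is $O(\varepsilon)$.

## 6. DISCUSSION

For the uncoupled tonic populations considered here, adaptation decides whether dephasing can be undone. Its strength affects the stimulus needed, but not the accuracy that can be reached. We review the assumptions behind this conclusion and its extension.

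**1. No noise.** The construction relies on each neuron retaining its phase throughout the stimulus. Independent noise would limit the time available, and we have not quantified this effect.

**2. Infinite peak and reset.** This is the limit taken in [1], and it gives the singularity (4). Each stimulus has finite duration, so its effect persists at sufficiently large finite cutoff. We make no claim for a cutoff fixed in advance. The phase response at finite cutoff is studied in [17].

**3. A density of intrinsic currents.** The Lorentzian shape plays no role. The currents of Theorem 1 also apply to a finite sample of neurons, and the expected fraction of failures does not depend on the sample size.

**4. Weak amplitude, unrestricted duration.** Our stimuli are very long and need not have small energy. They are not proposed as practical protocols, and they do not conflict with the agreement found over the simulation times of [1].

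**5. Synaptic feedback in the coupled network.** Theorem 4 starts from the dephased state $S(T)$ and uses a conductance input as well as a current. We do not prove that the free coupled network relaxes to such a state. If the feedback is kept on after time $D$, the episode is replayed, but the feedback is then no longer small. If it is removed, we prove only the lower bound of the Corollary.

The closest earlier result we know is that of Ott, Platig, Antonsen and Girvan [6]. They found that two pulses produce an echo, of second order in their amplitudes, when the response function has higher harmonics. They also noted that such echoes lie outside the Ott–Antonsen reduction. Theorem 1 recovers the individual phases of nearly all the neurons, with an error that tends to zero together with the input amplitude.

Control of a continuum of frequencies has been developed for the Bloch equations [18], where strong pulses can reverse the precession. A tonic neuron has no such reflection available under weak input, and mode locking takes its place. Theorem 1 also does not follow from control of finite ensembles. Finite ensembles of theta neurons can be controllable [8], yet Theorem 2 shows that their continuum cannot be rewound. Synchronization of identical oscillators by common noise [19] is related to Step 2 of Proposition 1, which uses it only on a fine scale.

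Finally, Pietras, Clusella and Montbrió [20] showed that neuron-specific adaptation narrows the distribution of firing frequencies, an effect that a shared adaptation variable misses. Reversibility is a further consequence of neuron-specific adaptation, and it persists at every nonzero adaptation strength. The least time needed for reversal at a given amplitude and accuracy remains open.

## Appendix A. Proof of Lemma 1

*Passage through a spike.* Start from a point with finite $v$. On a bounded time interval before the next spike, $|w|\le C+C\int|v|$. Whenever $|v|$ is large and equals its running maximum, we have $|w|\le C|v|$ and hence $v'\ge v^2/2$.

So $v$ cannot escape to $-\infty$. If it is unbounded, it increases to $+\infty$ with $dw/dv=O(1/v)$. Then $w=O(\log v)$, and (3) gives $x'\to1$ and $W'=O(\log|x|)$. Thus $W$ has a finite limit, and the orbit crosses $x=0$.

*A fast revolution.* Let $|I|\le1$. Suppose that at some time $v=0$ and $\mu-w=k^2$, where $k^2\ge|\mu|/2$. Put

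$$
v=k\tan\vartheta,\qquad \ell=-2\log|\cos\vartheta|,\qquad w=\mu-k^2+\tilde w+\tfrac12ab\,\ell,\qquad P=I-\tilde w-\tfrac12ab\,\ell .
$$

Then $\tilde w$ starts at zero and jumps by $d$ at the spike, and

$$
\vartheta'=k+\frac{P\cos^2\vartheta}{k},\qquad \tilde w'=-aw-\frac{ab\,P\sin\vartheta\cos\vartheta}{k}.
$$

Take $k$ large, depending only on $a,b,d$. While $|\tilde w|\le10ak$,

$$
\vartheta'=k+O(1),\qquad \frac{d\tilde w}{d\vartheta}=\frac{a(k^2-\mu)}{k}+O(1+\ell).
$$

Since $\ell$ is integrable, $|k^2-\mu|\le3k^2$ and $3\pi<10$, the bound on $\tilde w$ persists for $|\vartheta|\le\pi$. The next and the previous passages through $v=0$ therefore occur at a time distance $\pi/k+O(k^{-2})$. At these passages, respectively,

$$
\mu-w=k^2\mp\frac{\pi a(k^2-\mu)}{k}+O(1). \tag{A.1}
$$

*Proof of (i).* Let $I=0$ and $y=v'$. With $q=v^2-bv+\mu\ge\mu-b^2/4>0$,

$$
y'=(2v-a)y+aq .
$$

The region $y>0$ is forward invariant, is entered from $y=0$, and is entered after each spike. In this region $v$ increases. It cannot stay bounded, since $y$ would then stay away from zero. So the neuron fires repeatedly.

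The return map $\Pi$ of the section $\{v=0,\ y\ge0\}$ satisfies $\Pi(0)>0$. By (A.1), $\Pi(y)<y$ for large $y$. Hence it has a fixed point.

Along an orbit, $dw/dv=a(1-q/y)$, whose derivative in $w$ is $-aq/y^2$. Differences in $w$ at fixed $v$ equal differences in $W$, so they pass continuously through the spike. Therefore

$$
\Pi'=\exp\Big(-a\int_{-\infty}^{\infty}\frac{q}{y^2}\,dv\Big)\in(0,1).
$$

The fixed point is thus unique and hyperbolic, and it attracts the whole section.

Let $\mathcal T$ be the return time. On the section, $\Theta$ equals $\sum_{j\ge0}\big(1-\nu\mathcal T(\Pi^jy)\big)$ up to a constant. This series and its derivative converge geometrically, locally uniformly for $y>0$. Transport by the $C^1$ flow shows that $\Theta$ is $C^1$ on $\mathcal B$.

*Proof of (ii).* Use $v$ as the independent variable, and $x$ near the spike. The equations are then continuous in that variable and analytic in $\mu$ and the remaining coordinate. So $\Pi$ and $\mathcal T$ are analytic, and the implicit function theorem shows that $\nu$ is analytic.

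For large $\mu$, (A.1) gives $\Pi(\mu/2)>\mu/2$ and $\Pi(2\mu)<2\mu$. The fixed point lies between these values, so the period is comparable to $\mu^{-1/2}$.

*Proof of (iii).* Extend the solution to negative times along $\Gamma$, or at its equilibrium. Put $K^2=C_1(1+|\mu|)$ with $C_1$ large.

Suppose that $\mu-w\ge K^2$ at some passage through $v=0$. Applying (A.1) backward repeatedly gives earlier passages, separated by spikes, at which $\mu-w$ grows without bound. Only finitely many spikes have occurred since time zero, so this contradicts the periodic or stationary past. Hence $\mu-w<K^2$ at every passage.

Before each spike that follows a reset, the neuron must travel from $v=0$ to $v=K$ within $0\le v\le K$. During this time,
$$w\ge\min(\mu-K^2,-|b|K)\ge-2K^2,$$
so $v'\le5K^2$. Successive spikes are therefore at least $1/(5K)$ apart. ∎
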